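# Learning-Augmented Fair k-Center by Rounding One Matrix

Claude

*Autonomous unpublished manuscript*

## ■ A Related Work

Ergun *et al.* [1] and Nguyen *et al.* [2] studied $k$-means and $k$-median when the input includes an auxiliary clustering with label error rate $\gamma$. The work [3] carried this model to the group fair $k$-center (GFkC) problem by sampling one center from each auxiliary cluster. Its main result is a polynomial-time algorithm that returns a 2-approximation with 1 violation, with probability at least $(1-\gamma)^k$ (Lemmas 1–3 there). For the special case of exact proportions (EGFkC), it claims the same guarantee without violation (Lemma 4 there). We take these statements from the Online Resource of [3], the only part available to us.

Chierichetti *et al.* [4] initiated fair clustering with two colors. Bercea *et al.* [5] defined 1 violation and achieved it by rounding a linear program (LP) through a min-cost flow network, which is the route taken in [3]. They also showed that fair assignment to fixed centers is NP-hard to approximate within a factor below 3. Ahmadian *et al.* [6] used a similar flow rounding. For parameterized time, Goyal and Jaiswal [7] gave a 2-approximation with parameters $k$ and the number $m$ of colors. Bandyapadhyay *et al.* [8] solved fair assignment by a mixed-integer program with $km$ integer variables, and Boehmer and Koana [9] solved related fair matching problems with parameter $k$ alone.

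Rounding a matrix while preserving its row and column sums goes back to Bacharach [10] and Baranyai [11]. The cycle argument that we use for it is also classical. It underlies dependent rounding [12] and the rounding of nested quotas [13], and it is closely related to flow integrality.

This note proves the main result of [3] at full strength (Theorem 1). We keep the sampling of [3] and the standard assignment LP. The simplification is to put the assignment variables, color totals and cluster totals into one matrix with integer row and column sums. No flow network, integrality theorem or flow algorithm is then needed, and linear programming is the only tool used without proof. The guessed optimum, local balls and nearest-center map of [3] also disappear. The same matrix handles the exact case, replacing the combiners, the function *Calculate* and the second network of [3].

**For the exact case we prove less than [3] claims.** Our running time is polynomial only for $k=O(\log n)$ (Theorem 2). Section E shows that the proof in [3] has a gap, and that its algorithm cannot meet the claim for unrestricted $k$ unless $\mathrm{NP}=\mathrm{RP}$.

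## ■ B Details of the Sampling Step

An instance $\mathcal I$ of the GFkC problem consists of a metric space $(C,d)$ with $n$ points, an integer $k$, a partition of $C$ into color classes $C_h$ ($h\in H$), and rational bounds $\beta_h\le\alpha_h$. A solution is a set $S\subseteq C$ of at most $k$ centers and a map $\phi:C\to S$. Its cost is $\max_{j\in C} d(j,\phi(j))$. It is *fair* if every cluster $O=\phi^{-1}(s)$ satisfies $\beta_h|O|\le|O\cap C_h|\le\alpha_h|O|$ for all $h$.

Let $P_1^*,\dots,P_k^*$ be the clusters of an optimal fair solution, and let $\tau_f$ be its cost. The auxiliary clustering is a partition $(P_1,\dots,P_k)$ of $C$ with

$$|P_i\cap P_i^*|\ge(1-\gamma)\max(|P_i|,|P_i^*|)\qquad(i\in[k]),\tag{1}$$

where $\gamma<1/2$. If $P_i$ is empty then so is $P_i^*$, and we drop that index.

We draw $s_i$ uniformly from $P_i$, independently for each $i$. These centers are distinct. For variables $x_{ij}\ge0$ ($i\in[k]$, $j\in C$), write $T_i^h=\sum_{j\in C_h}x_{ij}$ and $T_i=\sum_{j\in C}x_{ij}$. Let $\mathrm{LP}(r)$ be the system

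$$\sum_{i\in[k]}x_{ij}=1\quad\forall j,\qquad\beta_hT_i\le T_i^h\le\alpha_hT_i\quad\forall i,h,\qquad x_{ij}=0\ \text{ if }d(s_i,j)>r.$$

**Lemma 1.** Let $\mathbf x^*$ be the indicator vector of the optimal clustering, so that $x^*_{ij}=1$ exactly when $j\in P_i^*$. Let $r^*=\max\{d(s_i,j): i\in[k],\ j\in P_i^*\}$. Then $\mathbf x^*$ satisfies $\mathrm{LP}(r^*)$, and $r^*\le2\tau_f$ with probability at least $(1-\gamma)^k$.

*Proof.* The first claim holds because the sets $P_i^*$ partition $C$ and are fair. By (1) and independence, with probability at least $(1-\gamma)^k$ we have $s_i\in P_i^*$ for all $i$. In that event $s_i$ and every $j\in P_i^*$ lie within $\tau_f$ of the same optimal center, so $d(s_i,j)\le2\tau_f$. $\square$

## ■ C Details of the Group Fair Case

Algorithm 1 gives the whole procedure. It needs neither $\gamma$ nor $\tau_f$.

---

**Algorithm 1** SAMPLE-AND-ROUND

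**Input:** An instance $\mathcal I$ and an auxiliary clustering $(P_1,\dots,P_k)$

**Output:** Centers $S$ and an assignment $\phi$

1. Draw $S=\{s_1,\dots,s_k\}$ as in Section B;
2. Find the least $r$ among the distances $d(s_i,j)$ for which $\mathrm{LP}(r)$ is feasible, and a solution $\mathbf x$;
3. Round the matrix $M$ in (2) by Lemma 2;
4. $\phi(j)\leftarrow s_i$ if row $j$ has a 1 in a column $(i,h)$;
5. **return** $(S,\phi)$.

---

A *rounding* of a number $a$ is either $\lfloor a\rfloor$ or $\lceil a\rceil$. In particular, an integer is its own only rounding.

**Definition 1.** ([5]) An assignment $\phi:C\to\{s_1,\dots,s_k\}$ has *1 violation* if there is a fractional fair assignment $\mathbf x$, meaning a solution of $\mathrm{LP}(\infty)$, with the following property. For all $i$ and $h$, the number $|\phi^{-1}(s_i)\cap C_h|$ is a rounding of $T_i^h$, and $|\phi^{-1}(s_i)|$ is a rounding of $T_i$.

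**Lemma 2.** (cf. [10, 11]) Given a rational matrix whose row and column sums are integers, one can round all its entries in polynomial time without changing any of these sums.

*Proof.* View each non-integer entry as an edge between its row and its column. Since the sums are integers, no row or column meets exactly one edge. Hence, as long as an edge exists, this bipartite graph contains a cycle, which has even length.

Add $+\varepsilon$ and $-\varepsilon$ alternately along the cycle, taking the least $\varepsilon>0$ that makes one of its entries an integer. All sums are preserved, no entry moves past an integer, and integer entries are untouched. Repeat until no edge remains.

Each round removes an edge. All entries remain multiples of $1/D$, where $D$ is a common denominator of the input, so the time is polynomial. $\square$

**Theorem 1.** Given a GFkC instance and an auxiliary clustering with label error rate $\gamma$, Algorithm 1 runs in polynomial time and always returns a solution with 1 violation. With probability at least $(1-\gamma)^k$, its cost is at most $2\tau_f$.

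*Proof.* By Lemma 1, step 2 finds a solution $\mathbf x$ with $r\le r^*$. Form a matrix $M$ with one row for each point $j$ and one for each index $i\in[k]$. It has one column for each pair $(i,h)$ and one extra column $\ast$. Set

$$M[j,(i,h)]=x_{ij}\ \text{ for } j\in C_h,\qquad M[i,(i,h)]=-T_i^h,\qquad M[i,\ast]=T_i,\tag{2}$$

and let all other entries be 0. Row $j$ sums to 1, row $i$ and column $(i,h)$ sum to 0, and column $\ast$ sums to $n$. Lemma 2 therefore gives a rounded matrix $\bar M$ with the same sums. We read the guarantees from these sums.

- **Row $j$ sums to 1.** Its entries are 0 or 1, so it contains exactly one 1, and $\phi(j)$ is well defined. Zeros stay zero, so $\phi(j)=s_i$ implies $x_{ij}>0$ and hence $d(s_i,j)\le r$.
- **Column $(i,h)$ sums to 0.** Thus $|\phi^{-1}(s_i)\cap C_h|=-\bar M[i,(i,h)]$, which is a rounding of $T_i^h$.
- **Row $i$ sums to 0.** Thus $|\phi^{-1}(s_i)|=-\sum_h\bar M[i,(i,h)]=\bar M[i,\ast]$, which is a rounding of $T_i$.

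So $\phi$ has 1 violation and cost at most $r^*$, and Lemma 1 gives the probability bound.

The algorithm solves at most $nk$ linear programs and applies Lemma 2 once, so it runs in polynomial time. $\square$

## ■ D Details of the Exact Case

In the EGFkC problem, $\alpha_h=\beta_h=|C_h|/n$ for every color $h$. Rounding leaves integers unchanged, so it suffices to make the totals $T_i^h$ integral before step 3. The program of [8] makes each color total an integer variable. Here $k$ integer variables are enough. Let $g$ be the greatest common divisor of the sizes $|C_h|$, and add to $\mathrm{LP}(r)$ the constraints

$$T_i=z_i\cdot n/g,\qquad z_i\in\mathbb Z\qquad(i\in[k]).\tag{3}$$

**Theorem 2.** Given an EGFkC instance of encoding length $L$ and an auxiliary clustering with label error rate $\gamma$, Algorithm 1 with (3) added always returns a fair solution. With probability at least $(1-\gamma)^k$, its cost is at most $2\tau_f$. The time is polynomial for every fixed $k$, and is $2^{O(k)}\mathrm{poly}(L)$ with the solver of [15].

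*Proof.* Each number $|P_i^*|\,|C_h|/n=|P_i^*\cap C_h|$ is an integer, and $g$ is an integer combination of the sizes $|C_h|$. Hence $|P_i^*|\,g/n$ is an integer, so $\mathbf x^*$ satisfies (3). Step 2 therefore still finds $r\le r^*$, and the analysis of $\phi$ in Theorem 1 applies.

By (3), every $T_i^h=T_i|C_h|/n=z_i|C_h|/g$ is an integer. So cluster $i$ receives exactly $z_i|C_h|/g$ points of each color $h$, and it is fair.

For the running time, the $z_i$ are nonnegative and sum to $g\le n$. Trying all vectors $z$ takes at most $(n+1)^k$ linear programs per radius, which proves the claim for fixed $k$.

Faster bounds follow from general solvers. A rational mixed-integer linear program with $p$ integer variables and encoding length $L$ can be solved in time $f(p)\,\mathrm{poly}(L)$ for a computable function $f$ [14]. The recent preprint [15] achieves $f(p)=2^{O(p)}$ deterministically. Here $p=k$. $\square$

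The last bound is polynomial for $k=O(\log n)$. For constant $\gamma>0$, this is the whole range in which $(1-\gamma)^k$ is at least inverse polynomial in $n$. As written, step 3 of LA-EXACT in [3] also runs over all $2^k-1$ nonempty sets of centers.

## ■ E A Barrier for Sampled Centers

This section explains why Theorem 2 restricts $k$. As we read it, the proof of Lemma 4 in [3] groups points according to which centers lie within $2\tau_f$ of them. It completes each group that has only one such center to a fair set. It then asserts that the leftover points of every other group are fair on their own.

This assertion can fail. On a line, put one red and one blue point at each of $-3$, $0$ and $3$. Add a red point at $-1$ and a blue point at $1$. For $k=3$ we have $\tau_f=1$. Even with $\gamma=0$, the sampled centers lie at $-3,0,3$ with probability $1/2$. The three groups with a single center are then already fair, while the two extra points form two separate groups of one point each.

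The next lemma shows that no other assignment rule repairs this in polynomial time, unless $\mathrm{NP}=\mathrm{RP}$. It follows the idea of the fixed-center hardness result of [5], with padding to make the auxiliary clustering accurate.

**Lemma 3.** Suppose a polynomial-time algorithm for the EGFkC problem uses the centers sampled in Section B and, with probability at least $(1-\gamma)^k$, returns a fair assignment of cost at most $2\tau_f$. Then $\mathrm{NP}=\mathrm{RP}$. This holds even with three colors and with $\gamma$ and $\tau_f$ given.

*Proof.* We reduce from 3-dimensional matching, which is NP-complete [16]. The input consists of disjoint sets $X_1,X_2,X_3$ of equal size and triples $e_1,\dots,e_k$, each with one element from every $X_h$. The question is whether some of the triples partition the elements. We may assume that every element lies in a triple.

Let $N=6k$ and $\gamma=1/N$. Make each element of $X_h$ a point of color $h$. For each $i$, add a set $F_i$ of $N$ new points of each color. Choose $c_i\in F_i$, and call the other points of $F_i$ *leaves*. Join $c_i$ to these leaves and to the three elements of $e_i$, and let $d$ be the graph distance truncated at 3. Let $P_i$ consist of $F_i$ and the elements whose first triple is $e_i$.

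Suppose a perfect matching exists. Put $P_i^*=F_i\cup e_i$ for its triples and $P_i^*=F_i$ for the others. With centers $c_i$, this is a fair solution of cost 1, which is optimal because $n>k$. Both $P_i$ and $P_i^*$ contain $F_i$ and have at most $3N+3$ points. Since $3N\ge(1-\gamma)(3N+3)$, condition (1) holds.

The algorithm fails with probability at most $k\gamma=1/6$. Each $P_i$ contains at most four non-leaves, so some $s_i$ is a non-leaf with probability at most $4k/(3N)<1/3$. Thus, with probability at least $1/2$, the algorithm succeeds and every center is a leaf.

In that event, the points within distance 2 of $s_i$ are exactly $F_i\cup e_i$. Cluster $i$ therefore consists of all of $F_i$ and a subset of $e_i$. By fairness, this subset is empty or all of $e_i$, so the output exhibits a perfect matching.

Run the algorithm with $\tau_f=1$ up to its time bound, and accept only if its output exhibits a perfect matching. This places 3-dimensional matching in $\mathrm{RP}$. $\square$

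Lemma 3 applies to LA-EXACT, which returns the sampled centers. We do not know whether an algorithm that chooses other centers can achieve the exact guarantee in polynomial time for unrestricted $k$.
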